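# Near-Optimal Rates for Gaussian Approximation of Empirical Risk Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the empirical risks of all hypotheses in a class can be coupled with a Gaussian process, when nothing is assumed about the data distribution. For a reproducing kernel Hilbert space with bounded kernel, we construct one coupling under which the error at every function of unit norm is of order $n^{-1/2}$ up to logarithms, with exponential tails. The bound involves neither a dimension nor the spectrum of the kernel. For every bounded class of VC type, we then determine the best distribution-free rate in supremum norm up to logarithmic factors. It is given by the radius of the smallest kernel ball that contains the class on $n$ points. In particular, the optimal exponent for VC dimension $v\ge2$ is $1/(2v)$, and the empirical distribution function of any law on $\mathbb R^d$ admits a Gaussian approximation at rate $n^{-1/2}(\log n)^{d+3/2}$.

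## 1. Introduction

### 1.1. Setting

Let $X_1,\dots,X_n$ be i.i.d. observations with law $P$ on a measurable space $\mathcal X$. Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[-1,1]$, typically the losses of a family of predictors. The rescaled differences between empirical and true risks form the empirical process

$$\mathbb G_nf=\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-Pf\big),\qquad f\in\mathcal F .$$

Let $\mathbb G_P$ be the centered Gaussian process with the same covariance. We are interested in

$$\rho_n(\mathcal F)=\sup_P\ \inf\ \mathbb E\,\|\mathbb G_n-\mathbb G_P\|_{\mathcal F},\tag{1.1}$$

where $\|\cdot\|_{\mathcal F}$ is the supremum norm over $\mathcal F$ and the infimum is over all couplings of the sample with $\mathbb G_P$.

Thus the whole empirical risk function can be replaced by $f\mapsto Pf+n^{-1/2}\mathbb G_Pf$ with a uniform error of order $\rho_n/\sqrt n$. The replacement remains valid at a hypothesis chosen from the data by any algorithm. The size of $\mathbb G_n$ is well understood in terms of the complexity of $\mathcal F$. We ask which measure of complexity governs $\rho_n$.

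### 1.2. Overview of the results

Suppose first that $K$ is a kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. We construct a coupling such that, for all $f\in\mathcal H_K$ and $p\ge2$,

$$\|\mathbb G_nf-\mathbb G_Pf\|_p\le C\,\|f\|_{\mathcal H_K}\sqrt{\frac{p\,(p+\log n)\log n}{n}},\tag{1.2}$$

where $C$ is a universal constant.

For a general class, let $\Gamma(n)$ be the smallest radius such that, on any $n$ points, $\mathcal F$ lies in the RKHS ball of that radius for some kernel bounded by one. The kernel may depend on the points. For classes of VC type we prove

$$\frac{\Gamma(n)-1}{\sqrt n\,\log n}\ \lesssim\ \rho_n(\mathcal F)\ \lesssim\ \frac{(\Gamma(n)+1)(\log n)^{3/2}}{\sqrt n}.\tag{1.3}$$

For VC dimension $v\ge2$ this gives the rate $n^{-1/(2v)}(\log n)^{3/2}$, whose exponent cannot be improved. For orthants in $\mathbb R^d$, decision trees of bounded size and smoothly parametrized losses, the rate is $n^{-1/2}$ up to logarithms.

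### 1.3. Related work

The model result is the theorem of Komlós, Major and Tusnády [18], which gives the rate $n^{-1/2}\log n$ for half-lines. Tusnády [31] obtained $n^{-1/2}(\log n)^2$ for orthants under the uniform law on the square. Extensions of their dyadic construction [4, 6, 17, 22, 25] rely on the geometry of the sample space or on Haar approximation of the class, and their exponents deteriorate with the dimension. For orthants, Rio [26] obtained the exponent $1/12$ in all dimensions. Beck [2] showed that for Euclidean balls one cannot do better than $n^{-1/(2d)}$.

For abstract classes, the usual method couples the process on a finite net [9, 3]. Sharper finite-dimensional couplings, such as those of [5], can be inserted in that scheme, but we know of none that yields the optimal exponent. Table 1 collects representative results. If only the supremum of the process is to be coupled, other techniques apply [8].

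| Reference | Class | Law $P$ | Exponent |
|---|---|---|---|
| Komlós, Major, Tusnády [18] | half-lines | any | $1/2$ |
| Tusnády [31] | orthants in $\mathbb R^2$ | uniform | $1/2$ |
| Borisov [4] | orthants in $\mathbb R^d$ | any | $1/(4d-2)$ |
| Massart [22], Rio [25] | VC sets with regular boundary in $\mathbb R^d$ | regular density | $1/(2d)$ |
| Rio [26] | orthants in $\mathbb R^d$ | uniform | $1/12$ |
| Cattaneo, Yu [6] | Lipschitz, VC type, on $\mathbb R^d$ | regular density | $1/\max(d,2)$ |
| Berthet, Mason [3] | covering exponent $w$ | any | $1/(2+5w)$ |
| Corollary 3.4 | covering exponent $w>2$ | any | $1/w$ (optimal) |
| Corollary 3.5 | orthants in $\mathbb R^d$ | any | $1/2$ (optimal) |

*Table 1. An exponent $a$ stands for the rate $n^{-a}$ up to logarithms. VC dimension $v$ gives $w=2v$.*

To our knowledge, the optimal exponent was unknown for general VC classes. It was also unknown for orthants in dimension $d\ge3$, even under the uniform law.

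A second line of work concerns sums of random vectors. Zhai [32] and Eldan, Mikulincer and Zhai [10] bound the mean squared Euclidean coupling error for bounded summands. Singh and Vijaykumar [29] use couplings in Hilbert norm, with rates depending on the spectrum, for inference in kernel ridge regression. Closer to (1.2), Fang and Koike [11] control the error in each direction for log-concave summands. Ruan [27] constructs, under fourth moment assumptions, one coupling with a separate bound for each coordinate. For (1.3) we need arbitrary bounded laws, all directions, and moments of order $\log n$.

Our proof follows the martingale embedding scheme of [10]. The main new ingredient is Proposition 5.3: if the standard deviations of two Gaussian vectors differ by at most $\delta$ in every unit direction, then one coupling achieves error at most $\delta$ in every unit direction. A second ingredient, Proposition 5.5, turns sample-dependent kernels into a single kernel.

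The radius $\Gamma(n)$ is a factorization norm, studied in connection with margin complexity in [20] and with discrepancy in [23]. Our lower bound adapts the determinant argument of Lovász, Spencer and Vesztergombi [21] and its comparison with that norm in [23].

Section 2 introduces the assumptions and examples. Section 3 states the results, which are discussed in Section 4. Sections 5 and 6 prove the upper and lower bounds. Auxiliary results are proved in the Appendix.

## 2. Notation and Preliminaries

Throughout, $n\ge2$. The letters $c,C$ denote positive constants that depend only on their subscripts and may change between occurrences. We write $|\cdot|$ for a Hilbert norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\preceq$ for the semidefinite order.

### 2.1. Function classes

The class $\mathcal F$ is countable and consists of measurable functions with values in $[-1,1]$. In the examples, parameters are taken rational. This does not affect suprema for the $L^2(P)$-continuous version of $\mathbb G_P$. The upper bounds use the following condition.

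**Assumption 2.1 (VC type).** There are $\alpha\ge e$ and $w\ge1$ such that, for every probability measure $Q$ and every $\varepsilon\in(0,1]$, the class $\mathcal F$ is covered by at most $(\alpha/\varepsilon)^w$ balls of $L^2(Q)$ with radius $\varepsilon$ and centers in $\mathcal F$.

By Haussler's theorem [14], a class of indicators with VC dimension $v\ge1$ has covering numbers at most $e(v+1)(2e/\varepsilon^2)^v$. It therefore satisfies the assumption with $\alpha=2e$ and $w=2v$.

### 2.2. The kernel radius of a class

For a finite matrix $F$, put

$$\gamma_2(F)=\min\Big\{\max_j|u_j|\ :\ F_{ji}=\langle u_j,z_i\rangle,\ \max_i|z_i|\le1\Big\},$$

where the vectors lie in a Euclidean space. We use three known facts.

First, $\gamma_2$ is a norm [20].

Second [19],

$$\gamma_2(F)=\max_{\mu,\nu}\ \sum_k s_k\big(D_\mu^{1/2}FD_\nu^{1/2}\big).\tag{2.1}$$

Here $\mu,\nu$ are probability vectors on the rows and columns, $D_\mu,D_\nu$ are the corresponding diagonal matrices, and $s_1\ge s_2\ge\dots$ are singular values.

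Third, Grothendieck's inequality [24] gives, for every matrix $W$ of the same size,

$$\sum_{j,i}F_{ji}W_{ji}\le2\,\gamma_2(F)\max_{\sigma_j=\pm1}\sum_i\Big|\sum_j\sigma_jW_{ji}\Big|.\tag{2.2}$$

**Definition 2.2.** The *kernel radius* $\Gamma(n)$ of $\mathcal F$ is the supremum of $\gamma_2\big((f_j(x_i))_{j,i}\big)$ over all $x_1,\dots,x_n\in\mathcal X$ and all finite families $(f_j)$ in $\mathcal F$.

The kernel in question is $K(x_i,x_{i'})=\langle z_i,z_{i'}\rangle$. The function $\Gamma$ is nondecreasing and satisfies $\Gamma(n)\le\sqrt n$.

**Example 2.3 (Orthants).** Let $\mathcal O_d=\{\mathbf 1\{\cdot\le t\}\}$ on $\mathbb R^d$, with the coordinatewise order. Its VC dimension is $d$. Put $\ell=1+\lceil\log_2n\rceil$ and sort $n$ points by one coordinate. An initial segment is a disjoint union of at most $\ell$ dyadic blocks of ranks, and each point lies in $\ell$ blocks. The incidence vectors give a factorization in which both norms are at most $\sqrt\ell$. Taking tensor products over the coordinates yields $\Gamma(n)\le\ell^d$.

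**Example 2.4 (Decision trees).** Consider the zero-one losses of axis-parallel classification trees on $\mathbb R^d$ with at most $k$ leaves and binary labels. They form a VC class. Each loss is a sum of at most $k$ products of a box indicator and a label indicator. An interval is a difference of two initial segments, so the preceding factorization gives $\Gamma(n)\le k(2\ell)^d$.

**Example 2.5 (Smoothly parametrized losses).** Let $\mathcal F=\{h(a,\cdot):a\in[0,1]^d\}$. Suppose the functions $h(\cdot,x)$ are uniformly bounded in the Sobolev space $H^s$, for some $s>d/2$. This space has a bounded reproducing kernel $k$, and $h(a,x)=\langle k(a,\cdot),h(\cdot,x)\rangle_{H^s}$. Hence $\Gamma$ is bounded. Assumption 2.1 follows from the embedding of $H^s$ into a Hölder space. No regularity in $x$ is needed.

### 2.3. A distance between covariance matrices

For positive semidefinite matrices $A,\bar A$ of the same size, define

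$$\delta(A,\bar A)=\sup_{|\theta|=1}\Big|\sqrt{\langle\theta,A\theta\rangle}-\sqrt{\langle\theta,\bar A\theta\rangle}\Big|.$$

## 3. Main results: upper and lower bounds on coupling rates

We begin with the Hilbert space result. The summands need not be identically distributed.

**Theorem 3.1.** Let $\xi_1,\dots,\xi_n$ be independent random elements of a separable real Hilbert space $\mathcal H$, with $|\xi_i|\le1$. Put $S=\sum_i(\xi_i-\mathbb E\xi_i)$. Then $S$ can be coupled with a centered Gaussian element $G$ having the same covariance, in such a way that

$$\|\langle\theta,S-G\rangle\|_p\le C\,|\theta|\sqrt{p\,(p+\log n)\log n}\qquad\text{for all }\theta\in\mathcal H,\ p\ge2 .$$

The choice $\xi_i=K(X_i,\cdot)$ gives (1.2).

**Theorem 3.2.** Under Assumption 2.1, for every $P$ there is a coupling such that, for all $u\ge0$,

$$\mathbb P\bigg[\|\mathbb G_n-\mathbb G_P\|_{\mathcal F}>C\,(1+\Gamma(n))\sqrt{\frac{\log n}{n}}\,\big(w\log(\alpha n)+u\big)\bigg]\le e^{-u}.$$

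In particular,

$$\rho_n(\mathcal F)\le C\,(1+\Gamma(n))\,w\log(\alpha n)\sqrt{\frac{\log n}{n}}.$$

**Theorem 3.3.** For every class $\mathcal F$,

$$\rho_n(\mathcal F)\ge\frac{\Gamma(n)-1}{16e\,(1+\log n)\sqrt n}.$$

We obtain the optimal exponents in the two cases discussed in Section 1.3.

**Corollary 3.4.**

(i) If Assumption 2.1 holds with $w>2$, then
$$\rho_n(\mathcal F)\le C_{\alpha,w}\,n^{-1/w}(\log n)^{3/2}.$$
For each $w>2$, some class satisfying the assumption has $\rho_n\ge c\,n^{-1/w}$ for all $n$.

(ii) If $\mathcal F$ is a class of indicators with VC dimension $v\ge2$, then
$$\rho_n(\mathcal F)\le C\,v\,n^{-1/(2v)}(\log n)^{3/2}.$$
For each $v\ge2$, some class of VC dimension $v$ has $\rho_n\ge c_v\,n^{-1/(2v)}$ for all $n\ge2^v$.

**Corollary 3.5.** For every $d\ge1$,

$$c_d\,\frac{(\log n)^{d-1}}{\sqrt n}\le\rho_n(\mathcal O_d)\le C_d\,\frac{(\log n)^{d+3/2}}{\sqrt n}.$$

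The upper bound holds for all $n\ge2$ and the lower bound for all sufficiently large $n$.

Theorem 3.2 also gives the rate $n^{-1/2}(\log n)^{d+3/2}$ in Example 2.4 and $n^{-1/2}(\log n)^{3/2}$ in Example 2.5.

## 4. Discussion

*Logarithmic factors.* We determine the exponent of $n$ but not the power of the logarithm. For half-lines our upper bound has power $5/2$, whereas [18] has power one. In (1.3), three factors $\sqrt{\log n}$ arise from matrix concentration, from the duration of the martingale embedding, and from the maximum over a net. For $p=2$ and the Euclidean error in finite dimension, the bound of [10] is smaller by $\sqrt{\log n}$ than what Theorem 3.1 implies.

*Discrepancy.* For a matrix with $J\ge2$ rows, the hereditary discrepancy lies between $c\gamma_2/\log J$ and $C\gamma_2\sqrt{\log J}$ [23]. A class of VC dimension $v$ has at most $(n+1)^v$ traces on $n$ points. Let $\mathrm{disc}(n)$ be its largest combinatorial discrepancy on at most $n$ points. By Theorems 3.2 and 3.3, the quantities $1+\sqrt n\rho_n$ and $1+\mathrm{disc}(n)$ agree up to powers of $\log n$. Every discrepancy bound for a VC class is therefore also a bound on Gaussian approximation.

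*Partial sums.* By Example 2.3, $\mathbf 1\{i\le k\}=\langle u_k,z_i\rangle$ with $|z_i|\le1$ and $|u_k|\le\ell$. Apply Theorem 3.1 to $\xi_i\otimes z_i$. The resulting Gaussian element can be realized as $\sum_iG_i\otimes z_i$, where the $G_i$ are independent Gaussians with the covariances of the $\xi_i$. Testing against $\theta\otimes u_k$ gives the bound of the theorem for every partial sum under one coupling, with an extra factor $\ell$.

*Scope of the lower bound.* Theorem 3.3 concerns the worst law $P$, which may depend on $n$. A particular law may admit a better coupling.

## 5. Proof of the Upper Bounds

### 5.1. Concentration inequalities

The next two propositions are proved in Appendix A.

**Proposition 5.1.** Let $\Pi^1,\dots,\Pi^n$ be independent random symmetric matrices with $0\preceq\Pi^i\preceq I$. Put $A=\sum_i\Pi^i$ and $\bar A=\mathbb EA$. For all $q\ge1$,

$$\|\delta(A,\bar A)^2\|_q\le C\big(q+\log(2+\operatorname{tr}\bar A)\big).$$

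**Proposition 5.2.** Under Assumption 2.1, let $\mathcal D\subset\mathcal F-\mathcal F$ satisfy $Pg^2\le1/n$ for all $g\in\mathcal D$. For all $p\ge2$, both $\sqrt n\|\mathbb G_n\|_{\mathcal D}$ and $\sqrt n\|\mathbb G_P\|_{\mathcal D}$ have $L^p$ norm at most $C(w\log(\alpha n)+p)$.

### 5.2. Two coupling tools

**Proposition 5.3.** For positive semidefinite matrices $A,\bar A$, there are matrices $L,R$, depending on $(A,\bar A)$ in a Borel way, such that

$$LAL^\top+RR^\top=\bar A,\qquad(I-L)A(I-L)^\top+RR^\top\preceq\delta(A,\bar A)^2I.\tag{5.1}$$

In other words, let $U\sim N(0,A)$ and $Z\sim N(0,I)$ be independent. Then $V=LU+RZ$ has law $N(0,\bar A)$, and $U-V$ has variance at most $\delta(A,\bar A)^2$ in every unit direction. By the triangle inequality in $L^2$, no smaller constant is possible. The proof is in Appendix B.

The second tool is an elementary case of the embedding by projections used in [10]. It is proved in Appendix C.

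**Lemma 5.4.** Let $\xi$ take values among the vertices of a simplex contained in the closed unit ball of $\mathbb R^D$, and let $B$ be a standard Brownian motion in $\mathbb R^D$. There is a progressively measurable process $\Pi_t$ of orthogonal projections such that

$$M_t=\mathbb E\xi+\int_0^t\Pi_s\,dB_s$$

stays in the simplex and is constant after a stopping time $\tau$. Moreover, $M_\tau$ has the law of $\xi$, and $\mathbb P[\tau>2k]\le2^{-k}$ for all integers $k\ge0$.

### 5.3. Proof of Theorem 3.1

**Step 1: Embedding.** Suppose first that each $\xi_i$ satisfies the hypothesis of Lemma 5.4 in a common space $\mathbb R^D$. Apply the lemma with independent Brownian motions $B^i$ to obtain $M^i,\Pi^i,\tau_i$. Define

$$S_t=\sum_i(M_t^i-\mathbb E\xi_i),\qquad A_t=\sum_i\Pi_t^i,\qquad\bar A_t=\mathbb EA_t .$$

The variable $S_\infty$ has the law of $S$. The quadratic variation matrix of $S_t$ is $\int_0^tA_s\,ds$. Therefore

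$$\operatorname{Cov}(S)=\int_0^\infty\bar A_t\,dt,\qquad\int_0^\infty\operatorname{tr}\bar A_t\,dt\le n.\tag{5.2}$$

Put $t_0=2\lceil\log_2n\rceil$, so that $\mathbb P[\tau_i>t_0]\le1/n$.

**Step 2: Construction of $G$.** Let $(L_t,R_t)$ be given by Proposition 5.3 for $(A_t,\bar A_t)$. With a further independent Brownian motion $B^0$, set

$$G_t=\sum_i\int_0^tL_s\Pi^i_s\,dB^i_s+\int_0^tR_s\,dB^0_s .$$

By the equality in (5.1), the integrands are square integrable and $G_t$ has the deterministic quadratic variation $\int_0^t\bar A_s\,ds$. A continuous martingale that starts at zero and has deterministic quadratic variation is Gaussian.

Let $G'$ be a centered Gaussian vector with covariance $\int_{t_0}^\infty\bar A_t\,dt$, independent of everything else. By (5.2), $G=G_{t_0}+G'$ has the required law.

**Step 3: The error up to time $t_0$.** Fix a unit vector $\theta$. By the inequality in (5.1), the martingale $\langle\theta,S_t-G_t\rangle$ has quadratic variation at most $\int_0^t\delta(A_s,\bar A_s)^2ds$.

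For continuous martingales, the Burkholder–Davis–Gundy inequality holds with constant $2\sqrt p$ [7]. At each fixed time, the matrices $\Pi_t^i$ are independent. Minkowski's inequality and Proposition 5.1 therefore give

$$\begin{aligned}
\|\langle\theta,S_{t_0}-G_{t_0}\rangle\|_p^2
&\le4p\int_0^{t_0}\|\delta(A_t,\bar A_t)^2\|_{p/2}\,dt\\
&\le Cp\int_0^{t_0}\big(p+\log(2+\operatorname{tr}\bar A_t)\big)\,dt\\
&\le Cp\,t_0\big(p+\log(2+n/t_0)\big).
\end{aligned}$$

The last line uses Jensen's inequality and (5.2). The right side is at most $Cp(p+\log n)\log n$.

**Step 4: The remainder.** Let $N$ be the number of indices with $\tau_i>t_0$. It is a sum of independent indicators with total mean at most one. Thus $\mathbb Ee^N\le e^{e-1}$, and $\|N\|_p\le Cp$. We have

$$|\langle\theta,S_\infty-S_{t_0}\rangle|\le2N,\qquad\operatorname{Var}\langle\theta,G'\rangle=\sum_i\mathbb E\langle\theta,M^i_\infty-M^i_{t_0}\rangle^2\le4 .$$

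Both remainders have $L^p$ norm at most $Cp$. This proves the theorem for laws on simplices. The coupling depends on neither $\theta$ nor $p$.

**Step 5: General laws.** Suppose that each $\xi_i$ takes finitely many values $a_{i1},a_{i2},\dots$. Replace $a_{ij}$ by $(a_{ij},e_j)/\sqrt2$, where the $e_j$ are orthonormal vectors in an auxiliary space. For each $i$, these points lie in the unit ball and are linearly independent. Apply the case just proved in the span of all these points, project on the first component, and multiply by $\sqrt2$.

In general, choose measurable maps $q_m$ from the unit ball of $\mathcal H$ to finite subsets of that ball, with $q_m(x)\to x$. Let $S^{(m)}$ be the centered sum of the $q_m(\xi_i)$. Then $\mathbb E|S^{(m)}-S|^2\to0$. A Gaussian pair with the covariance of $(S^{(m)},S)$ has the same mean squared difference, so the corresponding Gaussian laws converge as well.

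The couplings constructed for $S^{(m)}$ are therefore tight. Any weak limit point has the required marginals. It satisfies all the moment bounds, because $(x,y)\mapsto|\langle\theta,x-y\rangle|^p$ is continuous and nonnegative. ∎

### 5.4. Proof of Theorem 3.2

Definition 2.2 allows a different kernel for each sample. We first show that one kernel is enough, at the price of a small error in $L^2(P)$. The symmetrization step is the one used by Rudelson and Vershynin [28] for random submatrices.

**Proposition 5.5.** Let $\mathcal F_0\subset\mathcal F$ be finite and let $P$ be arbitrary. There are a measurable map $\phi$ from $\mathcal X$ to the unit ball of a Euclidean space and vectors $u_f$ such that, for all $f\in\mathcal F_0$,

$$|u_f|\le6\Gamma(n),\qquad\sqrt n\,\|f-\langle u_f,\phi\rangle\|_{L^2(P)}\le1+6\Gamma(n).$$

*Proof.* Suppose first that $P$ has finite support. Consider matrices $H=(H_f(x))$ indexed by $\mathcal F_0$ and the support of $P$, with the pairing $\langle H,W\rangle=\sum_fP(H_fW_f)$. Define the norms

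$$\beta(H)=\sqrt n\max_f\|H_f\|_{L^2(P)},\qquad\Phi(H)=\min_{H'}\big\{\gamma_2(H')+\beta(H-H')\big\}.$$

The dual norm of $\Phi$ is the maximum of the dual norms of $\gamma_2$ and $\beta$.

Let $F=(f(x))$, and choose $W$ in the dual unit ball with $\Phi(F)=\langle F,W\rangle$. For a sign vector $\sigma$, put $g_\sigma=\sum_f\sigma_fW_f$. Then

$$\sum_f\|W_f\|_{L^2(P)}\le\sqrt n,\qquad\max_\sigma P|g_\sigma|\le1.\tag{5.3}$$

The first inequality is the dual constraint for $\beta$. The second follows by testing $W$ against the matrix $\sigma_f\operatorname{sign}g_\sigma(x)$, whose $\gamma_2$ norm is at most one.

Apply (2.2) to each realization of an i.i.d. sample from $P$:

$$\Phi(F)=\mathbb E\,\frac1n\sum_{i=1}^n\sum_ff(X_i)W_f(X_i)\le2\Gamma(n)\,\mathbb E\max_\sigma\frac1n\sum_{i=1}^n|g_\sigma(X_i)|.$$

Let $\epsilon_i$ be independent Rademacher variables. By symmetrization, the contraction inequality [13] and (5.3),

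$$\begin{aligned}
\mathbb E\max_\sigma\frac1n\sum_i|g_\sigma(X_i)|
&\le1+2\,\mathbb E\max_\sigma\frac1n\sum_i\epsilon_ig_\sigma(X_i)\\
&=1+\frac2n\sum_f\mathbb E\Big|\sum_i\epsilon_iW_f(X_i)\Big|\\
&\le1+\frac2{\sqrt n}\sum_f\|W_f\|_{L^2(P)}\le3 .
\end{aligned}$$

Thus $\Phi(F)\le6\Gamma(n)$. Factorizing a minimizer $H'$ proves the claim for finitely supported $P$, without the additive one.

For general $P$, partition $\mathcal X$ into finitely many measurable cells on which each $f\in\mathcal F_0$ varies by at most $n^{-1/2}$. Let $q$ map each cell to one of its points. Apply the finite case to the law of $q(X)$ and use the feature map $\phi\circ q$. This adds at most $n^{-1/2}$ to the $L^2(P)$ error. ∎

*Proof of Theorem 3.2.* Choose $\mathcal F_0\subset\mathcal F$ with at most $(\alpha\sqrt n)^w$ elements, and a map $\pi:\mathcal F\to\mathcal F_0$ with $P(f-\pi f)^2\le1/n$. Take $\phi$ and $u_f$ from Proposition 5.5. Put

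$$b=1+6\Gamma(n),\qquad r_f=f-\langle u_f,\phi\rangle\quad(f\in\mathcal F_0).$$

Then $\|r_f\|_\infty\le b$ and $nPr_f^2\le b^2$.

We build the coupling in three stages. First draw the sample. Then draw $G$ from its conditional law given $S$ in Theorem 3.1, applied to $\xi_i=\phi(X_i)$. Finally draw $\mathbb G_P$, indexed by $\mathcal F$ and the coordinates of $\phi$, from its conditional law given $\sqrt n\,\mathbb G_P\phi=G$.

Write $\Delta=\sqrt n(\mathbb G_n-\mathbb G_P)$. By linearity,

$$\|\Delta\|_{\mathcal F}\le\sup_{f\in\mathcal F}|\Delta(f-\pi f)|+\max_{f\in\mathcal F_0}|\Delta r_f|+\max_{f\in\mathcal F_0}|\langle u_f,S-G\rangle|.$$

Let $p\ge p_0:=2w\log(\alpha n)$. Then $p\ge\max(2,\log n)$, and a maximum over $\mathcal F_0$ increases a common $L^p$ bound by a factor of at most $(\#\mathcal F_0)^{1/p}\le e$.

The first term has $L^p$ norm at most $Cp$, by Proposition 5.2. The second has $L^p$ norm at most $Cbp$, by Bernstein's inequality for its empirical part and the variance bound for its Gaussian part. The third has $L^p$ norm at most $Cbp\sqrt{\log n}$, by Theorem 3.1. Hence

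$$\big\|\,\|\Delta\|_{\mathcal F}\big\|_p\le Cbp\sqrt{\log n}.$$

Markov's inequality with $p=p_0+u$ gives the tail bound. The choice $p=p_0$ gives the bound on $\rho_n$. ∎

### 5.5. Upper bounds in Corollaries 3.4 and 3.5

**Lemma 5.6.** Under Assumption 2.1, $\Gamma(n)\le5\alpha\sum_{k=1}^nk^{-1/2-1/w}$.

*Proof.* Let $F$ be a matrix as in Definition 2.2, and let $H=D_\mu^{1/2}FD_\nu^{1/2}$. Its Hilbert–Schmidt norm is at most one. We claim that, for every integer $J\ge1$,

$$\sum_{k>J}s_k(H)^2\le\alpha^2J^{-2/w}.$$

This is trivial if $\varepsilon=\alpha J^{-1/w}$ exceeds one. Otherwise, replace each row of $F$ by the nearest element of an $\varepsilon$-net in $L^2(\nu)$ with at most $J$ elements. This approximates $H$ within $\varepsilon$ in Hilbert–Schmidt norm by a matrix of rank at most $J$, which proves the claim.

For $k\ge2$, take $J=\lfloor k/2\rfloor\ge k/3$ to obtain

$$\frac k2\,s_k(H)^2\le\alpha^2(k/3)^{-2/w}.$$

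Thus $s_k(H)\le5\alpha k^{-1/2-1/w}$, and this also holds for $k=1$. Since $H$ has rank at most $n$, the lemma follows from (2.1). ∎

For $w>2$, the lemma gives

$$\Gamma(n)\le\frac{5\alpha}{1/2-1/w}\,n^{1/2-1/w}.$$

The constant is universal when $\alpha=2e$ and $w=2v\ge4$. Theorem 3.2 now yields both upper bounds in Corollary 3.4. Together with Example 2.3, it also yields the upper bound in Corollary 3.5. ∎

## 6. Proof of the Lower Bounds

Under a finitely supported law, the empirical process lies on a translate of a lattice. Any coupling must round the Gaussian process to that lattice, and a volume argument bounds the rounding error from below.

**Proposition 6.1.** Let $x_0,\dots,x_m\in\mathcal X$ with $m\le n$, and let $(f_j)$ be a finite family in $\mathcal F$. Put $F_{ji}=f_j(x_i)-f_j(x_0)$ for $1\le i\le m$. For all probability vectors $\mu,\nu$ and all $k$,

$$\sqrt n\,\rho_n(\mathcal F)\ge\frac{k}{16e}\,s_k\big(D_\mu^{1/2}FD_\nu^{1/2}\big).$$

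*Proof.* Write $H=D_\mu^{1/2}FD_\nu^{1/2}$ and $s=s_k(H)$. We may assume $s>0$, so that $k\le n$.

We first find a large minor, as in [23]. By the Cauchy–Binet formula, the squares of the $k\times k$ minors of $H$ sum to the $k$-th elementary symmetric function of the squared singular values. This is at least $s^{2k}$. Also

$$\sum_{\#I=k}\ \prod_{j\in I}\mu_j\le\frac1{k!},$$

and likewise for $\nu$. Hence $F$ has a $k\times k$ submatrix $F_0$ with

$$|\det F_0|^{1/k}\ge(k!)^{1/k}s\ge ks/e.\tag{6.1}$$

Relabel the points of its columns as $x_1,\dots,x_k$. Since $F_0$ is invertible, the points $x_0,\dots,x_k$ are distinct. Take

$$P=\frac12\delta_{x_0}+\frac1{2k}\sum_{i=1}^k\delta_{x_i}.$$

Let $\mathbf N\in\mathbb Z^k$ count the occurrences of $x_1,\dots,x_k$ in the sample. On the rows of $F_0$, the process $\sqrt n\,\mathbb G_n$ equals $F_0(\mathbf N-\mathbb E\mathbf N)$. Under any coupling, write the corresponding coordinates of $\sqrt n\,\mathbb G_P$ as $F_0(Y-\mathbb E\mathbf N)$. Then $Y$ is Gaussian, with

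$$\operatorname{Cov}(Y)=\operatorname{Cov}(\mathbf N)=\frac n{2k}\Big(I-\frac1{2k}\mathbf 1\mathbf 1^\top\Big)\succeq\frac14I .$$

The sum of the $N(0,1/4)$ density over a translate of $\mathbb Z$ is at most its integral plus its maximum, which is less than two. The law of $Y$ is a mixture of translates of $N(0,I/4)$. Consequently, for every Borel set $E$,

$$\mathbb P[Y\in\mathbb Z^k+E]\le2^k\operatorname{vol}(E).$$

Take $E=F_0^{-1}[-t,t]^k$ with $t=|\det F_0|^{1/k}/8$. We obtain

$$\mathbb P\big[\|F_0(Y-\mathbf N)\|_\infty\le t\big]\le\frac{(4t)^k}{|\det F_0|}\le\frac12 .$$

So $\sqrt n\,\mathbb E\|\mathbb G_n-\mathbb G_P\|_{\mathcal F}\ge t/2$, and (6.1) completes the proof. ∎

### 6.1. Proof of Theorem 3.3

Take a matrix $(f_j(x_i))$ as in Definition 2.2 and any point $x_0$. The matrix with entries $f_j(x_0)$ has $\gamma_2$ norm at most one. The matrix $F$ of Proposition 6.1 therefore satisfies $\gamma_2(F)\ge\gamma_2\big((f_j(x_i))\big)-1$. On the other hand, (2.1) and Proposition 6.1 give

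$$\gamma_2(F)\le16e\sqrt n\,\rho_n(\mathcal F)\sum_{k=1}^n\frac1k\le16e\,(1+\log n)\sqrt n\,\rho_n(\mathcal F).$$

Taking the supremum over matrices proves the theorem. ∎

### 6.2. Lower bounds in Corollaries 3.4 and 3.5

*Covering exponent $w$.* Let $h_1,h_2,\dots$ be the Walsh functions on $[0,1)$ in their usual order, extended by zero to an additional point $x_0$. The class $\{0\}\cup\{j^{-1/w}h_j:j\ge1\}$ has covering numbers at most $1+\varepsilon^{-w}$, so it satisfies Assumption 2.1.

Let $k\in(n/2,n]$ be a power of two. On the points $0,1/k,\dots,(k-1)/k$, the first $k$ Walsh functions form a Hadamard matrix. With uniform weights $\mu,\nu$, we get $s_k\ge k^{-1/2-1/w}$. Proposition 6.1 gives $\rho_n\ge c\,n^{-1/w}$.

*VC dimension $v$.* Consider the half-spaces of $\mathbb R^v$ lying below a nonvertical hyperplane. They are the subgraphs of a $v$-dimensional vector space of functions, so their VC dimension is $v$. We use the integral-geometric method of Alexander [1].

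Let $m=\lfloor n^{1/v}\rfloor\ge2$, and let the $x_i$ enumerate the grid $\{1,\dots,m\}^v$. Draw a hyperplane with a uniform unit normal and an independent offset uniform on $[-m\sqrt v,m\sqrt v]$. It separates $x_i$ from $x_j$ with probability $c_v|x_i-x_j|/m$. Almost surely it is nonvertical and misses the grid. Let $f$ be the indicator of its lower side, and let $\mu$ be the law of the trace of $f$ on the grid.

For a real vector $a$ with $\sum_ia_i=0$,

$$\mathbb E\Big(\sum_ia_if(x_i)\Big)^2=-\frac12\sum_{i,j}a_ia_j\,\mathbb E\big(f(x_i)-f(x_j)\big)^2=-\frac{c_v}m\sum_{i,j}a_ia_j|x_i-x_j| .$$

By scaling and rotation invariance, $|x|=c_v\int_{\mathbb R^v}(1-\cos\langle\omega,x\rangle)|\omega|^{-v-1}d\omega$. The last expression therefore equals

$$\frac{c_v}m\int_{\mathbb R^v}\Big|\sum_ja_je^{\mathrm i\langle\omega,x_j\rangle}\Big|^2|\omega|^{-v-1}d\omega\ \ge\ \frac{c_v}m|a|^2 .$$

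For the inequality, restrict the integral to $[-\pi,\pi]^v$ and apply Parseval's identity.

Subtracting $f(x_0)$ from $f$ does not change $\sum_ia_if(x_i)$. With $\nu$ uniform and $k=m^v-1$, we conclude that $s_k\ge c_vm^{-(v+1)/2}$. Proposition 6.1 gives

$$\rho_n\ge c_v\,\frac{m^{(v-1)/2}}{\sqrt n}\ge c_v\,n^{-1/(2v)}.$$

*Orthants.* Let $m=\lfloor n^{1/d}\rfloor$. On the grid $\{1,\dots,m\}^d$, the matrix of $\mathcal O_d$ contains the $d$-th Kronecker power of the triangular $m\times m$ matrix of ones. The singular values of the triangular matrix are (see [23])

$$\Big(2\sin\frac{(2j-1)\pi}{4m+2}\Big)^{-1}\ge\frac m{\pi j},\qquad1\le j\le m .$$

Uniform weights in (2.1) give $\Gamma(n)\ge(\pi^{-1}\log m)^d$. Theorem 3.3 completes the proof. ∎

## Appendix A. Proofs of the Concentration Inequalities

*Proof of Proposition 5.1.* We use the following consequence of Lieb's theorem [30, Lemma 3.4]. For independent bounded symmetric matrices $Z_i$ and a fixed symmetric matrix $H$,

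$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Z_i}\Big).$$

Let $r=\operatorname{tr}\bar A$ and $s\in(0,1]$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $(\Pi^i)^2\preceq\Pi^i$,

$$\mathbb Ee^{\pm s(\Pi^i-\mathbb E\Pi^i)}\preceq I+s^2\,\mathbb E\Pi^i .$$

By operator monotonicity, the logarithm of the left side is at most $s^2\mathbb E\Pi^i$. Hence $Y=\pm s(A-\bar A)-s^2\bar A$ satisfies $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$.

We remove the dimension as in [15], using the nonnegative function $\psi(y)=e^y-1-y$:

$$\mathbb E\operatorname{tr}\psi(Y)\le-\mathbb E\operatorname{tr}Y=s^2r .$$

For $u\ge2$ we have $\psi(u)\ge e^u/2$, so

$$\mathbb P[\lambda_{\max}(Y)>u]\le2s^2re^{-u}.$$

Sum over both signs and over $s=1,\frac12,\frac14,\dots$. Outside an event of probability at most $6re^{-u}$, we obtain

$$|a-\bar a|\le s\bar a+u/s,\qquad a=\langle\theta,A\theta\rangle,\quad\bar a=\langle\theta,\bar A\theta\rangle,$$

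for all these $s$ and all unit vectors $\theta$.

If $\bar a\ge u$, choose $s$ with $\frac12\sqrt{u/\bar a}<s\le\sqrt{u/\bar a}$. Then $|a-\bar a|\le3\sqrt{u\bar a}$, and so $|\sqrt a-\sqrt{\bar a}|\le3\sqrt u$. If $\bar a<u$, the choice $s=1$ gives $a\le3u$ and the same conclusion. Therefore

$$\mathbb P\big[\delta(A,\bar A)^2>9u\big]\le6re^{-u},\qquad u\ge2 .$$

It follows that $\delta(A,\bar A)^2/9$ is stochastically dominated by $2+\log(1+6r)$ plus a standard exponential variable. This gives the moment bound. ∎

*Proof of Proposition 5.2.* The functions in $\mathcal D$ are bounded by two. In any $L^2(Q)$, they are covered by $(\alpha/\varepsilon)^{2w}$ balls of radius $2\varepsilon$. Put $\sigma=n^{-1/2}$, $\Lambda=w\log(2\alpha/\sigma)$ and $Z=\sqrt n\|\mathbb G_n\|_{\mathcal D}$. The maximal inequality for classes of VC type [8, Corollary 5.1] and Talagrand's inequality [13] give, respectively,

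$$\mathbb EZ\le C\big(\sqrt{n\sigma^2\Lambda}+\Lambda\big),\qquad\|Z\|_p\le C\big(\mathbb EZ+\sqrt{pn\sigma^2}+p\big).$$

For $Z'=\sqrt n\|\mathbb G_P\|_{\mathcal D}$, Dudley's entropy bound and Gaussian concentration [13] give

$$\mathbb EZ'\le C\sqrt{n\sigma^2\Lambda},\qquad\|Z'\|_p\le\mathbb EZ'+C\sqrt{pn\sigma^2}.$$

Since $n\sigma^2=1$ and $1\le\Lambda\le2w\log(\alpha n)$, the claim follows. ∎

## Appendix B. Coupling Gaussian Vectors in All Directions

*Proof of Proposition 5.3.* Write $\delta=\delta(A,\bar A)$. Let $\mathcal C$ be the set of cross-covariances $\Xi=\mathbb E[VU^\top]$ of jointly Gaussian pairs with $U\sim N(0,A)$ and $V\sim N(0,\bar A)$. Equivalently,

$$\mathcal C=\bigg\{\Xi:\begin{pmatrix}A&\Xi^\top\\ \Xi&\bar A\end{pmatrix}\succeq0\bigg\},$$

so $\mathcal C$ is compact and convex. We claim that some $\Xi\in\mathcal C$ satisfies

$$\operatorname{Cov}(U-V)=A+\bar A-\Xi-\Xi^\top\preceq\delta^2I.\tag{B.1}$$

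Adding $\eta I$, with $\eta>0$, to both matrices does not increase $\delta$. By compactness, we may therefore assume that $A$ and $\bar A$ are positive definite.

By the minimax theorem, it suffices to show that, for every $\Omega\succeq0$ of trace one,

$$\min_{\Xi\in\mathcal C}\operatorname{tr}\big[\Omega(A+\bar A-\Xi-\Xi^\top)\big]\le\delta^2.\tag{B.2}$$

The left side is continuous in $\Omega$, so we may take $\Omega$ positive definite. Put

$$A_1=\Omega^{1/2}A\Omega^{1/2},\qquad A_2=\Omega^{1/2}\bar A\Omega^{1/2},\qquad T=A_1^{-1/2}\big(A_1^{1/2}A_2A_1^{1/2}\big)^{1/2}A_1^{-1/2}.$$

The matrix $T$ is the classical optimal transport map between the two Gaussian laws. It is symmetric positive definite and satisfies $TA_1T=A_2$. Hence $V=\Omega^{-1/2}T\Omega^{1/2}U$ has covariance $\bar A$.

We evaluate the cost in an eigenbasis of $T$, as Fuchs and Caves [12] do for the Bures distance. Let $(e_k)$ be orthonormal with $Te_k=t_ke_k$. Then $\langle e_k,A_2e_k\rangle=t_k^2\langle e_k,A_1e_k\rangle$. Therefore

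$$\begin{aligned}
\mathbb E|\Omega^{1/2}(U-V)|^2
&=\sum_k(1-t_k)^2\langle e_k,A_1e_k\rangle\\
&=\sum_k\Big(\sqrt{\langle e_k,A_1e_k\rangle}-\sqrt{\langle e_k,A_2e_k\rangle}\Big)^2\\
&\le\delta^2\sum_k|\Omega^{1/2}e_k|^2=\delta^2 .
\end{aligned}$$

The inequality is the definition of $\delta$, applied to the vectors $\Omega^{1/2}e_k$. This proves (B.2), and hence (B.1).

The triples $(A,\bar A,\Xi)$ with $\Xi\in\mathcal C$ satisfying (B.1) form a closed set with nonempty compact sections. Such a set has a Borel selection [16, Theorem 18.18]. For the selected $\Xi$, put

$$L=\Xi A^+,\qquad R=(\bar A-\Xi A^+\Xi^\top)^{1/2},$$

where $A^+$ is the pseudoinverse. By Gaussian regression, $V-LU$ is independent of $U$ and has covariance $RR^\top$. Computing the covariances of $V$ and $U-V$ gives (5.1). ∎

## Appendix C. The Embedding Lemma

*Proof of Lemma 5.4.* Each point $y$ of the simplex lies in the relative interior of exactly one face. Let $\Pi(y)$ be the orthogonal projection onto the linear space parallel to that face.

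Start at $y=\mathbb E\xi$ and move with increments $\Pi(y)\,dB_t$ until the relative boundary of the face is hit. Then repeat from the point reached. Each stage lasts an almost surely finite time and lowers the dimension of the face. The process $M$ therefore reaches a vertex at a finite time $\tau$ and stays there. Set $\Pi_t=\Pi(M_t)$.

Since $M$ is a bounded martingale, $\mathbb EM_\tau=\mathbb E\xi$. A law on the vertices of a simplex is determined by its mean, so $M_\tau$ has the law of $\xi$.

The process $|M_t|^2-\int_0^t\operatorname{tr}\Pi_s\,ds$ is a martingale, and $\operatorname{tr}\Pi_s\ge1$ for $s<\tau$. With $(\mathcal A_t)$ denoting the Brownian filtration, we get

$$\mathbb E[(\tau-t)_+\mid\mathcal A_t]\le\mathbb E\big[|M_\tau|^2-|M_t|^2\mid\mathcal A_t\big]\le1 .$$

Markov's inequality gives $\mathbb P[\tau>t+2]\le\frac12\mathbb P[\tau>t]$. Iterating proves the tail bound. ∎
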